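\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\tot}{\operatorname{sum}}

\title{Cliques and Fractional Cliques in Contradiction Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the clique number $\omega$ and the fractional clique number $\omega^\star$ of the contradiction graph $G_m(H)$, the two parameters that characterize approximate and pure private learnability. We prove that $\omega=(1-o(1))\,\omega^\star$ for every permutation-invariant class $H\subseteq\bits^n$, provided $m=n-o(n)$. The cliques that attain this bound can be larger than any clique coming from a mistake tree by an unbounded factor.

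The result follows from a rounding theorem: when subcubes of dimension $o(n)$ are packed at prescribed levels of the $n$-cube, counting the points of each level is asymptotically the only obstruction. As an application, we solve Engel's interval packing problem in the Boolean lattice asymptotically, for all intervals of height $o(n)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{contradiction graph} $G_m(H)$ of a concept class $H$ joins two realizable datasets of length $m$ when they label some point differently. Alon, Moran, Schefler, and Yehudayoff~\cite{AMSY} showed that $H$ is learnable under approximate differential privacy exactly when the clique number $\omega$ of this graph is polynomially bounded in $m$. The same holds for pure privacy and the fractional clique number $\omega^\star$. Campbell, Ibaibarriaga, and Reyzin~\cite{CIR} observed that a clique is a packing of Boolean subcubes, and proposed carrying questions between the two settings. We take up the following one.

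\begin{problem}\label{prob:gap}
When does a contradiction graph contain a clique that is nearly as large as its largest fractional clique?
\end{problem}

Fractional cliques can be built by averaging, whereas the usual source of cliques is the set of realizable branches of a mistake tree. Trees are not enough. Let $H$ consist of all sets of size at most $d=m/3$ in a domain of $m+h$ points, where $1\le h=o(m)$. A tree of depth $m$ has at most $2\binom md$ realizable branches, while $\omega^\star=\Omega\bigl(\sqrt h\binom md\bigr)$ (Corollary~\ref{cor:engel}).

Our first result closes this gap, with the sharp constant, for every \emph{symmetric} class, that is, every class invariant under permutations of the domain.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is $\delta>0$ such that, for every symmetric class $H\subseteq\bits^n$ and every $m$ with $(1-\delta)n\le m\le n$,
\[
\omega(G_m(H))\ \ge\ (1-\eps)\,\omega^\star(G_m(H)).
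\]
\end{theorem}

Some restriction on $m$ is needed, as the conclusion fails at $m=n/3$ (Section~\ref{sec:discussion}). We deduce Theorem~\ref{thm:main} from a stronger statement, Theorem~\ref{thm:rounding}, which controls how many samples of the clique have each given number of positive labels. That statement also applies to a problem in extremal set theory.

\begin{problem}[Engel~\cite{Engel}]\label{prob:engel}
Determine the maximum number $\nu(n;l,u)$ of pairwise disjoint intervals $[A,B]=\{C:A\subseteq C\subseteq B\}$ with $A\subseteq B\subseteq[n]$, $|A|=l$ and $|B|=u$.
\end{problem}

Our second result is that, uniformly over all $l\le u$ with $u-l=o(n)$,
\[
\nu(n;l,u)=(1-o(1))\min_{l\le s\le u}\binom ns\Big/\binom{u-l}{s-l}.
\]

The difficulty is that the subcubes being packed have up to $2^{o(n)}$ points, far too many for a random greedy packing. Instead, we control the number of positive labels one scale at a time. At each scale we use a \emph{shifter}: two cliques that cover almost the same points, but whose label counts differ by a prescribed amount. Shifters at geometric scales combine into a \emph{tuner}, which hits a target count exactly. The first shifters we build lose a constant factor at each scale. We use the resulting lossy tuners to build better shifters, whose losses are summable.

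\section{Related work}\label{sec:related}

Contradiction graphs and their fractional cliques were introduced in~\cite{AMSY}. The dictionary between cliques and subcube packings that we use is from~\cite[Appendix~A]{CIR}.

Engel~\cite{Engel} studied $\nu(n;l,u)$ together with its fractional relaxation; see Dong and Mao~\cite{DM} for recent progress. If the domain is unrestricted, cliques whose samples have $a$ ones and $b$ zeros are the \emph{weakly cross-intersecting set-pair systems} of Tuza~\cite{Tuza}, who bounded their size by $(a+b)^{a+b}/(a^ab^b)$. Kir\'aly, Nagy, P\'alv\"olgyi, and Visontai~\cite{KNPV} constructed such systems of size $(2-o(1))\binom{a+b}a$.

Fractional matchings in hypergraphs with bounded edge size and small codegrees can be rounded by the R\"odl nibble~\cite{Rodl,PS,Kahn}. In our setting that method applies to subcubes of bounded dimension. Lemma~\ref{lem:lines} below is a version of it for lines in a grid, with explicit dependence on the edge size. Its proof accepts an item with probability inversely proportional to the chance that the item is still available, a device familiar from online rounding~\cite{Alaei}. The colorings in Lemma~\ref{lem:block} are in the spirit of hat-guessing strategies.

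\section{Definitions and preliminaries}\label{sec:defs}

\subsubsection*{Learning theory}

\begin{definition}[Contradiction graph~\cite{AMSY}]
The vertices of $G_m(H)$ are the sequences in $(X\times\bits)^m$ consistent with a member of $H\subseteq\bits^X$. Two are adjacent if, for some $x$, one contains $(x,0)$ and the other contains $(x,1)$.
\end{definition}

A \emph{fractional clique} is a nonnegative weighting of the vertices in which each independent set has weight at most $1$. The largest possible total weight is $\omega^\star$.

\subsubsection*{Boolean hypercubes}

A \emph{sample} on a finite set $U$ is a partial map $S$ from $U$ to $\bits$. Its \emph{length} $|S|$ is the size of its domain, and $w(S)$ is its number of ones. It \emph{covers} the points of $\bits^U$ that extend it, and these form a subcube $Q_S$. Two samples contradict each other exactly when their subcubes are disjoint. We therefore call a family of samples a \emph{clique} if no point is covered twice, and a \emph{partition} if every point is covered once.

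Given a bias $p\in[0,1]$, put $q=1-p$ and let $\mu$ be the product measure in which each coordinate is $1$ with probability $p$. For a clique $\cC$, let $\mu(\cC)$ be the measure of the points it covers. Write
\[
B_k(j)=\binom kjp^jq^{k-j},\qquad \sigma_k=\sqrt{kpq},\qquad \sigma(U)=\sigma_{|U|}.
\]
The mean of $w(x)-p|U|$ over $Q_S$ is $w(S)-p|S|$. By Jensen's inequality, every clique $\cC$ on $U$ satisfies
\begin{equation}\label{eq:moment}
\sum_{S\in\cC}\mu(Q_S)\bigl(w(S)-p|S|\bigr)^2\le\sigma(U)^2.
\end{equation}

\subsubsection*{Binomial distributions}

Implied constants are absolute unless a subscript says otherwise. In particular, they never depend on $p$.

\begin{lemma}\label{lem:bin}
The following hold uniformly in $k$ and $p$.
\begin{enumerate}[label=(\roman*)]
\item $\max B_k=\Theta(1/(1+\sigma_k))$. The total variation distance between $B_k$ and its translate by an integer $d\ge1$ is at most $d\max B_k$.
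\item As $\sigma_k\to\infty$, the difference on $\Z$ between $B_k$ and the normal density with mean $pk$ and variance $\sigma_k^2$ is $o(1/\sigma_k)$ in $\ell_\infty$ and $o(1)$ in $\ell_1$.
\item For every $\theta>0$ and $u>0$, $\ \Pr_{j\sim B_k}\bigl[|j-pk|>u(1+\sigma_k)\bigr]=O_\theta(e^{-\theta u})$.
\end{enumerate}
Moreover, for all $\eps,t>0$ there is $\eta>0$ such that the following hold for all integers $z,y,f$.
\begin{enumerate}[label=(\roman*),start=4]
\item If $|z-pk|\le\eta\sigma_k$, then $B_k(z)\ge(1-\eps)\max B_k$.
\item Let $p\le1/2$, $k\ge1/\eta$ and $(1-\eta)k\le f\le k$. If $|z-pk|\le t\sigma_k$ and $|(y-pf)-(z-pk)|\le\eta\sigma_k$, then $B_f(y)\ge(1-\eps)B_k(z)$.
\end{enumerate}
\end{lemma}

Parts (i) and (ii) are standard consequences of Stirling's formula and unimodality. The others are checked in Appendix~\ref{apx:proofs}.

\section{Shifters}\label{sec:shifters}

In this section and the next, $p\in(0,1)$ is arbitrary.

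\begin{definition}[Shifter]
Let $d\ge1$ be an integer. A \emph{$(d,\eps)$-shifter} on $U$ is a pair of cliques $\cC_0,\cC_1$ on $U$, all of whose samples have the same length, such that $\mu(\cC_0),\mu(\cC_1)\ge1-\eps$ and
\[
|w(S_1)-w(S_0)-d|\le\eps d
\]
whenever $S_0\in\cC_0$ and $S_1\in\cC_1$ cover a common point.
\end{definition}

We want shifters for which $\sigma(U)/d$ is small. Our samples will be made of many blocks, one of which is left unlabeled, so we start with a lemma on packing lines. A \emph{line} in $\Sigma^L$ is specified by a direction $i\in[L]$ and by symbols in all other coordinates. It consists of the $|\Sigma|$ words with those symbols.

\begin{lemma}\label{lem:lines}
Let $|\Sigma|\le A$ and $0<\eps<1$. Give each line $E$ in $\Sigma^L$ a weight $0\le\theta(E)\le\eps^A$, so that the lines through any word have total weight at most $1-\eps$. Then there is a random family of pairwise disjoint lines that contains each $E$ with probability exactly $\theta(E)$.
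\end{lemma}

\begin{proof}
For a word $v$, let $r_i(v)\ge\eps$ be one minus the total weight of the lines through $v$ in directions less than $i$. Process the directions in order. At stage $i$, if a line $E$ in direction $i$ meets no line selected so far, select it with probability
\[
\theta(E)\Big/\prod_{v\in E}r_i(v)\le1,
\]
using an independent coin.

Suppose the claim holds for all directions less than $i$. Since selected lines are disjoint, a word $v$ is uncovered before stage $i$ with probability $r_i(v)$. The first $i-1$ stages run independently inside the different hyperplanes $\{v:v_i=a\}$, and the words of $E$ lie in different hyperplanes. Hence all words of $E$ are uncovered with probability $\prod_{v\in E}r_i(v)$, and $E$ is selected with probability $\theta(E)$.
\end{proof}

The next lemma builds a shifter from two partitions that differ by $d$ only in distribution.

\begin{lemma}\label{lem:block}
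Let $0<\eps\le1/100$, and let $\Sigma\sqcup\{\bot_0,\bot_1\}$ be an alphabet of size at most $A$. For $b\in\bits$, let $\cP_b$ be a partition on a set $W$, each of whose samples carries a symbol from $\Sigma_b=\Sigma\cup\{\bot_b\}$. Let $\nu_b$ be the distribution of this symbol under $\mu$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item $\nu_0$ and $\nu_1$ are at total variation distance at most $\eps$;
\item if $P_0\in\cP_0$ and $P_1\in\cP_1$ have the same symbol, then $|P_0|=|P_1|$ and $|w(P_0)-w(P_1)-d|\le\eps d$.
\end{enumerate}
Then there is a $(d,12\eps)$-shifter on a set $U$ with $\sigma(U)\le3(2A/\eps)^{2A}\sigma(W)$.
\end{lemma}

\begin{proof}
Let $L=\lceil(2A/\eps)^{4A}\rceil$. The set $U$ consists of $L$ copies of $W$ of type $0$, $L$ copies of type $1$, and an ordered \emph{padding} of $2L|W|$ points. This gives the bound on $\sigma(U)$. Applying $\cP_b$ to each copy of type $b$ turns a point of $\bits^U$ into a word in $\Sigma_0^L\times\Sigma_1^L$. A \emph{$b$-line} is a line whose direction is a copy of type $b$.

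Let $\nu$ be the distribution on the alphabet proportional to $\max(\nu_0,\nu_1)+\eps/A$. By (i), the normalizing constant is at most $1+2\eps$. Thus $\nu\ge\eps/(2A)$ and $\nu_b\le(1+2\eps)\nu$. Give each word $v$ an independent color $c(v)\sim\nu$. Call a line in direction $i$ \emph{good} if $c(v)=v_i$ for each of its words $v$. Every $b$-line is good with probability
\[
\pi_b=\prod_{a\in\Sigma_b}\nu(a),\qquad\text{and}\qquad L\pi_b\ge(2A/\eps)^{3A}.
\]
Call a good $b$-line \emph{light} if each of its words lies on at most $(1+4\eps)L\pi_b$ good $b$-lines.

Fix a direction $i$ of type $b$, draw the other symbols according to $\mu$, and condition on the resulting line being good. Let $v$ be its word with $v_i=a$. The $b$-line through $v$ in a direction $i'\ne i$ is good exactly when $v_{i'}=a$ and its remaining words have the right colors. These $L-1$ events are independent, and each has probability $\nu_b(a)\pi_b/\nu(a)\le(1+2\eps)\pi_b$. By Chebyshev's inequality, more than $(1+3\eps)L\pi_b$ of them occur with probability at most $2/(\eps^2L\pi_b)\le\eps/A$. Since $\eps L\pi_b\ge1$, the line is light with probability at least $1-\eps$.

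Give each light $b$-line weight $(1-5\eps)/(L\pi_b)\le\eps^A$, and the other $b$-lines weight zero. The weight through any word is at most $1-\eps$. Apply Lemma~\ref{lem:lines} for each setting of the symbols of type $1-b$. The selected $b$-lines are disjoint, and the words on them have expected measure at least $(1-\eps)(1-5\eps)\ge1-6\eps$. Do this for both values of $b$ with the same coloring, and fix an outcome in which both measures are at least $1-12\eps$.

The samples of $\cC_b$ are formed as follows. Take a selected $b$-line, say in direction $i$, and leave copy $i$ unlabeled. On each other copy, take any sample of its partition with the prescribed symbol. Then label an initial segment of the padding arbitrarily, bringing the length to $2L|W|$. A point is covered once by $\cC_b$ if its word lies on a selected $b$-line, and is otherwise uncovered. So $\cC_b$ is a clique of measure at least $1-12\eps$.

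Finally, suppose $S_0\in\cC_0$ and $S_1\in\cC_1$ cover a point $x$ with word $v$, and omit copies $i_0$ and $i_1$ respectively. Both lines are good, so $v_{i_0}=c(v)=v_{i_1}$. Therefore (ii) applies to the samples $P_0,P_1$ covering $x$ on these two copies. They have equal length, so $S_0$ and $S_1$ use the same padding, and $w(S_1)-w(S_0)=w(P_0)-w(P_1)$.
\end{proof}

\begin{corollary}\label{cor:crude}
For all $d\ge1$ and $\eps>0$ there is a $(d,\eps)$-shifter on a set $U$ with $\sigma(U)=O_\eps(d)$.
\end{corollary}

\begin{proof}
Assume that $\eps$ is small. Choose $W$ with $d/\eps\le\sigma(W)\le d/\eps+1$, and let both partitions consist of single points. In $\cP_b$, give $x$ the symbol $\lfloor(w(x)+bd)/\lceil\eps d\rceil\rfloor$ if
\[
\bigl|w(x)+bd-p|W|\bigr|\le\sigma(W)/\sqrt\eps+d,
\]
and $\bot_b$ otherwise. There are $O(\eps^{-5/2})$ symbols, and condition (ii) of Lemma~\ref{lem:block} holds. By Chebyshev's inequality and Lemma~\ref{lem:bin}(i), the two distributions are at distance $O(\eps)$. Apply Lemma~\ref{lem:block} and rescale $\eps$.
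\end{proof}

\section{Tuners}\label{sec:tuners}

We now chain shifters at geometric scales. For $j\ge0$ put
\[
R_j=\tfrac34\left(\tfrac54\right)^j,\qquad d_j=\left\lfloor\left(\tfrac54\right)^j\right\rfloor,\qquad\text{so that}\qquad \tfrac23R_j\le d_j\le\tfrac43R_j.
\]
We call the object produced by the next lemma a \emph{tuner}. It assigns a nominal count $\phi(x)$ to each point. Given a target near $\phi(x)$, it tries to cover $x$ by a sample with about that many ones.

\begin{lemma}\label{lem:tuner}
Let $0\le I\le J$ and $\eps_I\le\dots\le\eps_{J-1}\le1/200$. For $I\le j<J$, suppose we have a $(d_j,\eps_j)$-shifter on $U_j$, where the sets $U_j$ are disjoint with union $U$. Then there are an integer $\ell$, a set $G\subseteq\bits^U$, a function $\phi:\bits^U\to\mathbb R$, and random cliques $(\cT_z)_{z\in\Z}$ of samples of length $\ell$ on $U$, such that:
\begin{enumerate}[label=(\alph*)]
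\item every $T\in\cT_z$ has $|w(T)-z|\le R_I$, and $\phi$ varies by at most $\rho=2\sum_j\eps_jd_j$ on $Q_T$;
\item if $x\in G$ and $|z-\phi(x)|\le R_J$, then $\cT_z$ covers $x$ with probability at least $\prod_j(1-160\eps_j)$;
\item $\mu(G)\ge\prod_j(1-2\eps_j)$ and $\E_\mu\bigl[\,|\phi-p\ell|\bigm|G\bigr]\le2\sum_j\sigma(U_j)+3R_J$.
\end{enumerate}
\end{lemma}

\begin{proof}
We add the shifters in increasing order. At the start $U$ is empty, $G$ is its one-point cube, and $\phi=\ell=0$. The clique $\cT_z$ consists of the empty sample if $|z|\le R_I$, and is empty otherwise.

Suppose that $G,\phi,(\cT_z)$ have been built from the shifters below $j$. Let $\cC_0,\cC_1$ be the shifter on $U_j$, and write $d=d_j$. Define $\psi$ on $\bits^{U_j}$ as follows. At a point covered by $S\in\cC_0$ it equals $w(S)+d/2$. At a point covered only by $S\in\cC_1$ it equals $w(S)-d/2$. Elsewhere it is zero. Then
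\begin{equation}\label{eq:psi}
\bigl|w(S)-\psi-(b-\tfrac12)d\bigr|\le\eps_jd\quad\text{on }Q_S,\qquad\text{for all }S\in\cC_b.
\end{equation}
Let $G_j$ be the set of points covered by both $\cC_0$ and $\cC_1$. Put $G'=G\times G_j$ and $\phi'=\phi+\psi$. Draw $\tau$ uniformly from $[-d/8,d/8]$, independently of the earlier choices. Let $\cT'_z$ consist of all unions $S\cup T$ such that, for some $b\in\bits$,
\[
S\in\cC_b,\qquad T\in\cT_{z-w(S)},\qquad \mathbf 1[z-\phi'>\tau]=b\ \text{ throughout }Q_{S\cup T}.
\]
A covered point determines $b$, then $S$, then $T$. So $\cT'_z$ is a clique. Property (a) follows from the induction hypothesis and \eqref{eq:psi}, with
\begin{equation}\label{eq:rho}
\rho'=2\sum_{i\le j}\eps_id_i\le10\eps_j(5/4)^j\le20\eps_jd.
\end{equation}

For (b), let $(x,x')\in G'$ and $D=z-\phi'(x,x')$, with $|D|\le R_{j+1}$. Put $b=\mathbf 1[D>\tau]$, and let $S\in\cC_b$ cover $x'$. By \eqref{eq:psi},
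\[
|z-w(S)-\phi(x)|\le\bigl|D-(b-\tfrac12)d\bigr|+\tfrac d8\le\max\bigl(R_{j+1}-\tfrac d2,\tfrac{5d}8\bigr)+\tfrac d8\le R_j.
\]
So, for every value of $\tau$, the induction hypothesis bounds from below the probability that some $T\in\cT_{z-w(S)}$ covers $x$. If one does, then $S\cup T\in\cT'_z$ unless $|D-\tau|\le\rho'$. By \eqref{eq:rho}, this exception has probability at most $8\rho'/d\le160\eps_j$.

For (c), note that $\mu(G_j)\ge1-2\eps_j$. Let $\ell_j$ be the sample length of the $j$th shifter. By \eqref{eq:moment}, the mean of $|\psi-p\ell_j|$ on $G_j$ is at most $2\sigma(U_j)+d_j/2$. Now sum over $j$, using $\sum_{j<J}d_j\le6R_J$.
\end{proof}

We would like $\sum_j\eps_j$ to be small while $\sum_j\sigma(U_j)$ stays comparable to $R_J$. The shifters of Corollary~\ref{cor:crude} are too large for this, because Lemma~\ref{lem:block} is exponential in the number of symbols. A lossy tuner lets us use far fewer than $1/\eps$ symbols, by pushing the label count close to a sparse arithmetic progression.

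\begin{proposition}\label{prop:efficient}
For all $d\ge1$ and $0<\eps<1$ there is a $(d,\eps)$-shifter on a set $U$ with
\[
\sigma(U)\le d\cdot\exp\bigl(O(\eps^{-3/4})\bigr).
\]
\end{proposition}

\begin{proof}
We may assume that $\eps$ is below a small absolute constant. Let $M=\lceil d/\eps\rceil$. Let $J$ be least with $R_J\ge d/\eps$. Let $I$ be greatest with $R_I\le\eps d/2$, or $I=0$ if there is no such index. Then $R_J/R_I\le4/\eps^2$, so $J-I\le10\ln(1/\eps)$.

Apply Lemma~\ref{lem:tuner} with all $\eps_j=10^{-5}$, using Corollary~\ref{cor:crude}. We obtain a tuner on a set $V$ with $\sigma(V)=O(M)$. Every $T\in\cT_z$ has $|w(T)-z|\le\eps d/2$; when $I=0$ this holds because $R_0<1$. The two products in (b) and (c) multiply to at least $\eps^{1/50}$.

By (c) and Markov's inequality, on at least half the measure of $G$ the function $\phi$ lies in one interval of length $O(M)$. Fix a residue $a$ modulo $M$. Every number in that interval is within $M/2\le R_J$ of one of $O(1)$ integers $z\equiv a$. By (b), for one of these $z$ and some outcome of the random choices,
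\[
\mu(\cT_z)=\Omega(\eps^{1/50})\ge\eps^{1/20}.
\]
Call the samples of this clique \emph{successful}. Add the uncovered points as further samples to obtain a partition $\mathcal D_a$ on $V$.

Let $W$ consist of a set $W_0$ with $M\le\sigma(W_0)\le M+1$ and of $r=\lceil\eps^{-1/10}\rceil$ copies of $V$. Thus $\sigma(W)=O(\sqrt rM)$. For $b\in\bits$, define a partition $\cP_b$ on $W$ by the following procedure, applied to a point $x$.
\begin{enumerate}
\item Record all labels on $W_0$, and set $y=w(x|_{W_0})+bd$.
\item For $i=1,\dots,r$, record the sample $T\in\mathcal D_{-y}$ covering $x$ on the $i$th copy of $V$, and add $w(T)$ to $y$. Stop if $T$ is successful.
\end{enumerate}
Suppose the procedure succeeds at step $i$. The recorded sample $P$ then has a length $k_i$ that depends only on $i$, and $y=w(P)+bd$ is within $\eps d/2$ of a unique multiple $uM$ of $M$. Give $P$ the symbol $(i,u)$ if
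\[
|uM-pk_i|\le\sigma(W)/\sqrt\eps+2d.
\]
Give all other samples of $\cP_b$ the symbol $\bot_b$.

Condition (ii) of Lemma~\ref{lem:block} holds, and the number of symbols is $O(r^{3/2}\eps^{-1/2})\le\eps^{-2/3}$. By \eqref{eq:moment}, the symbol $\bot_b$ has probability at most $\eps+(1-\eps^{1/20})^r\le2\eps$. Apart from the subscript of $\bot_b$, the symbol depends on $b$ only through the initial value of $y$. By Lemma~\ref{lem:bin}(i), the two distributions of this value are at distance $O(d/M)=O(\eps)$. Hence $\nu_0$ and $\nu_1$ are at distance $O(\eps)$.

Lemma~\ref{lem:block} now gives a $(d,O(\eps))$-shifter with $\sigma(U)\le d\exp\bigl(O(\eps^{-2/3}\ln(1/\eps))\bigr)$. Rescaling $\eps$ finishes the proof.
\end{proof}

\begin{corollary}\label{cor:tuner}
For every $0<\eps<1$ there is $C(\eps)\ge1$ such that, for every $J\ge0$, there is a tuner with $\sigma(U)\le C(\eps)R_J$ and the following properties:
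\begin{enumerate}[label=(\alph*)]
\item every $T\in\cT_z$ has $w(T)=z$, and $\phi$ varies by at most $\eps R_J$ on $Q_T$;
\item if $x\in G$ and $|z-\phi(x)|\le R_J$, then $\cT_z$ covers $x$ with probability at least $1-\eps$;
\item $\mu(G)\ge1-\eps$ and $\E_\mu\bigl[\,|\phi-p\ell|\bigm|G\bigr]\le C(\eps)R_J$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:tuner} with $I=0$ and $\eps_j=\eps(J-j)^{-5/4}/1000$. Then $\sum_j\eps_j\le\eps/200$, and $\rho\le\eps R_J$ by \eqref{eq:rho}. With the shifters of Proposition~\ref{prop:efficient},
\[
\sigma(U)\le\sum_j\sigma(U_j)\le\frac43R_J\sum_{i\ge1}\Bigl(\frac45\Bigr)^i\exp\bigl(O_\eps(i^{15/16})\bigr)=O_\eps(R_J).\qedhere
\]
\end{proof}

\section{Cliques from fractional cliques}\label{sec:rounding}

A sample of length $m$ on $m+h$ points with $z$ ones covers exactly $\binom h{s-z}$ points with $s$ ones. So if a clique has $N_z$ samples with $z$ ones, then \eqref{eq:levels} below holds. We prove an asymptotic converse.

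\begin{theorem}\label{thm:rounding}
For every $\eps>0$ there is $\delta>0$ with the following property. Let $n=m+h$ with $0\le h\le\delta n$, and let $N_0,\dots,N_m\ge0$ be real numbers such that
\begin{equation}\label{eq:levels}
\sum_zN_z\binom h{s-z}\le\binom ns\qquad\text{for every }s.
\end{equation}
Then there is a random clique of samples of length $m$ on $[n]$ in which, for every $z$, the expected number of samples with $z$ ones is at least $(1-\eps)N_z$.
\end{theorem}

We first treat the counts that are typical for a single bias.

\begin{proposition}\label{prop:local}
For all $\eps,t>0$ there is an integer $K$ with the following property. Let $h\ge1$, $k\ge Kh$ and $p\in[0,1]$, and let $\lambda:\Z\to[0,\infty)$ satisfy
\begin{equation}\label{eq:load}
\sum_j\lambda(s-j)B_h(j)\le1\qquad\text{for every }s.
\end{equation}
Then there is a random clique of samples of length $k$ on $k+h$ points in which, for every $z$ with $|z-pk|\le t\sigma_k$, the expected number of samples with $z$ ones is at least $(1-\eps)\lambda(z)\binom kz$.
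\end{proposition}

\begin{proof}
It suffices to obtain the factor $1-O(\eps)$ for small $\eps$. By exchanging the labels, assume $p\le1/2$. If $p=0$, only $z=0$ matters, and we take the all-zero sample with probability $\lambda(0)\le1$. So let $p>0$, and write $\sigma=\sigma_h$.

\medskip\noindent\emph{Parameters.}
We distinguish two cases, using a large constant $\sigma_*=\sigma_*(\eps)$.
\begin{itemize}
\item If $\sigma\ge\sigma_*$, let $J$ be greatest with $C(\eps^2)R_J\le\sqrt\eps\,\sigma$. Take the tuner of Corollary~\ref{cor:tuner} with accuracy $\eps^2$, so that $|U|\le\eps h$. Put
\[
R=\lfloor R_J\rfloor,\qquad\Delta=\lceil\eps R\rceil,\qquad g=\lceil\eps^2R\rceil,\qquad R'=R-\Delta-g.
\]
We have $R=\Theta_\eps(\sigma)$, and we take $\sigma_*$ large enough that $\eps^2R\ge1$.
\item If $\sigma<\sigma_*$, take the trivial tuner with $J=0$, for which $U$ is empty and $\phi=0$. Put $R=R'=0$ and $\Delta=g=1$.
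\end{itemize}
A \emph{block} is a set of $h_1=h-|U|$ points. A block with $j$ ones has the \emph{symbol} $g\lfloor j/g\rfloor$. Let $\nu$ be the distribution of this symbol. Let $\bar\lambda(y)$ be the average of $\lambda$ over the integers within distance $R$ of $y$. We claim that, for some $\Lambda=\Lambda(\eps)\ge1$,
\begin{equation}\label{eq:smooth}
\bar\lambda\le\Lambda\qquad\text{and}\qquad\sum_a\nu(a)\bar\lambda(s-a)\le1+O(\eps)\quad\text{for every }s.
\end{equation}

Suppose first that $\sigma\ge\sigma_*$, and let $\tilde\lambda$ be the average of $\lambda$ at radius $R+g$. Then $\tilde\lambda$ satisfies \eqref{eq:load}, and
\[
\bar\lambda(s-g\lfloor j/g\rfloor)\le(1+O(\eps))\tilde\lambda(s-j).
\]
By Lemma~\ref{lem:bin}(ii), $B_h=\Omega(1/\sigma)$ on $2(R+g)+1$ consecutive integers. So \eqref{eq:load} gives $\tilde\lambda=O(\sigma/R)=O_\eps(1)$. The normal density of variance $\sigma_{h_1}^2\ge(1-\eps)\sigma^2$ is at most $1+\eps$ times the normal density of variance $\sigma^2$ with the same mean. By Lemma~\ref{lem:bin}(ii) again, $B_{h_1}$ is therefore at most $1+\eps$ times a translate of $B_h$, up to an $\ell_1$ error that tends to zero as $\sigma_*\to\infty$. This proves \eqref{eq:smooth} for a suitable $\sigma_*$, which we now fix. If $\sigma<\sigma_*$, then \eqref{eq:smooth} follows directly from \eqref{eq:load} and Lemma~\ref{lem:bin}(i).

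Let $\Sigma$ be the set of multiples of $g$ within $u(1+\sigma)+g$ of $ph_1$, where $u=u(\eps)$ is large. Then $|\Sigma|\le A$ for an integer $A=\Theta_\eps(u)$. Put $L=\lceil\eps^{-2A}\rceil$. Call a list of $L-1$ symbols \emph{typical} if it lies in $\Sigma^{L-1}$ and its empirical distribution is within $\eps/\Lambda$ of $\nu$ in $\ell_1$.

For independent symbols, the expected $\ell_1$ distance is at most $\sqrt{A/(L-1)}+2\nu(\Z\setminus\Sigma)$. As $u$ grows, $L$ grows exponentially, while by Lemma~\ref{lem:bin}(iii) $\nu(\Z\setminus\Sigma)$ decays faster than any exponential. So we may fix $u$ such that independent symbols are typical with probability at least $1-\eps$, and such that $\Lambda/L\le\eps^A\le\eps/2$.

\medskip\noindent\emph{Selecting lines.}
For a line $E$ in $\Sigma^L$, let $\tot(E)$ be the sum of its $L-1$ fixed symbols. For each integer $y$, give each line whose fixed symbols are typical the weight
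\[
\theta_y(E)=\frac\gamma L\,\bar\lambda(y+\tot(E)),
\]
and give other lines weight zero. A word on a typical line has empirical distribution within $2\eps/\Lambda$ of $\nu$. By \eqref{eq:smooth}, the total weight through it is at most $\gamma(1+O(\eps))$. Choose $\gamma=1-O(\eps)$ so that this is at most $1-\eps$.

For each $y$, select disjoint lines by Lemma~\ref{lem:lines}. Give each selected line $E$ a random \emph{target} $z$ within $R$ of $y+\tot(E)$, with probability proportional to $\lambda(z)$. For typical $E$ and any such $z$,
\begin{equation}\label{eq:target}
\Pr[E\text{ is selected for }y\text{ with target }z]=\frac{\gamma\lambda(z)}{L(2R+1)}.
\end{equation}

\medskip\noindent\emph{The clique.}
The ground set consists of $L$ blocks, the set $U$, and a \emph{filler} of $f=k-(L-1)h_1-\ell$ points. It has at most $k+h$ points, and $f\ge k-Lh$. Suppose that a point $x$ has $j_i$ ones in block $i$. Put
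\[
F(x)=w(x|_{\text{filler}})+\phi(x|_U)+\sum_{i=1}^L(j_i\bmod g).
\]
Draw a uniform residue $\tau$ modulo $\Delta$, and let $y(x)$ be the largest integer at most $F(x)$ that is congruent to $\tau$. The residue $\tau$, the tuner, and the lines with their targets are chosen independently.

Consider a labeling $S$ of the filler and of all blocks but one, whose symbols specify a line $E$. We put $S\cup T$ into our family if, for some $y$ and $z$,
\begin{itemize}
\item $E$ is selected for $y$ with target $z$,
\item $T\in\cT_{z-w(S)}$, and
\item $y(x)=y$ for every $x\in Q_{S\cup T}$.
\end{itemize}
Such a sample has length $k$ and exactly $z$ ones.

Suppose two of these samples cover a point $x$. Both use $y=y(x)$. If they omit different blocks, then each labels the block the other omits. The word of $x$ then lies in $\Sigma^L$ and on two lines selected for $y$, which is impossible. So they have the same $S$, and hence the same line and target. They also have the same $T$, because $\cT_{z-w(S)}$ is a clique. Thus our family is a clique.

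\medskip\noindent\emph{Counting.}
Fix $z$ with $|z-pk|\le t\sigma_k$, and fix a block $i$. For a point $x$, let $S$ be its restriction to the filler and the blocks other than $i$, and put $Y=w(S)+\phi(x|_U)$. Call $x$ \emph{eligible} if the symbols of $S$ are typical, $x|_U\in G$, and $|z-Y|\le R'$.

Let $x$ be eligible, with line $E$. When $\sigma\ge\sigma_*$, the number $y(x)+\tot(E)$ is within $\Delta+g$ of $Y$, and otherwise it equals $Y$. So \eqref{eq:target} applies with $y=y(x)$. With probability at least $1-\eps$, some $T\in\cT_{z-w(S)}$ covers $x|_U$. On $Q_{S\cup T}$, the function $F$ varies by at most $\eps^2R_J+g=O(\eps\Delta)$ when $\sigma\ge\sigma_*$, and is constant otherwise. Hence $y(\cdot)$ is constant there with probability $1-O(\eps)$ over $\tau$. Altogether, $x$ is covered by a sample that omits block $i$ and has $z$ ones with probability at least
\begin{equation}\label{eq:cover}
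(1-O(\eps))\frac{\lambda(z)}{L(2R+1)}.
\end{equation}

To find the measure of the eligible points, reveal everything except the filler. With probability $1-O(\eps)$, the symbols are typical, $x|_U\in G$, and the contribution of the blocks and of $\phi$ to $Y$ is $p(k-f)+O_\eps(\sigma)$. The last statement follows from Chebyshev's inequality and Corollary~\ref{cor:tuner}(c). The condition $|z-Y|\le R'$ then allows $(1-O(\eps))(2R+1)$ values for the number of ones in the filler. Each of them equals $pf+(z-pk)+O_\eps(\sigma)$. Since $\sigma\le\sigma_k/\sqrt K$ and $f\ge(1-L/K)k$, Lemma~\ref{lem:bin}(v) shows that each has probability at least $(1-\eps)B_k(z)$ when $K$ is large. So the eligible points have measure at least $(1-O(\eps))(2R+1)B_k(z)$.

Multiply this by \eqref{eq:cover} and sum over the $L$ blocks. The samples with $z$ ones have expected total measure at least $(1-O(\eps))\lambda(z)B_k(z)$. Each has measure $p^zq^{k-z}$, and the proposition follows.
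\end{proof}

To handle all counts at once, we let most of the sample choose the bias.

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
It again suffices to obtain the factor $1-O(\eps)$. If $h=0$, include each point with $z$ ones with probability $N_z/\binom nz$. Otherwise, take $K$ from Proposition~\ref{prop:local} with $t=4/\sqrt\eps$. Put $k=Kh$ and $f=m-k$. By taking $\delta$ small, we make $k/m$ as small as we like.

Consider a labeling of the first $f$ points with $y$ ones. Use the bias $p=y/f$, and put
\[
\lambda_y(z-y)=\frac{N_zp^zq^{m-z}}{\max B_m}\qquad(0\le z\le m),
\]
with $\lambda_y=0$ elsewhere. Multiplying \eqref{eq:levels} by $p^sq^{n-s}$ gives
\[
\sum_z\lambda_y(z-y)B_h(s-z)\le\frac{B_n(s)}{\max B_m}\le1,
\]
because $B_n$ is a mixture of translates of $B_m$. So Proposition~\ref{prop:local} provides a random clique on the remaining $k+h$ points. Append the given labeling to its samples. The union of these families over all $2^f$ labelings is a clique.

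Fix $z$. Note that $z-y-pk=z-pm$, and call $y$ \emph{good} if $|z-pm|\le t\sigma_k$. We have $t\sigma_k=t\sqrt{k/m}\,\sigma_m$. For good $y$, Lemma~\ref{lem:bin}(iv) therefore gives
\[
\lambda_y(z-y)=\frac{N_z}{\binom mz}\cdot\frac{B_m(z)}{\max B_m}\ge(1-\eps)\frac{N_z}{\binom mz}.
\]
Hence the expected number of samples with $z$ ones is at least
\[
(1-\eps)^2N_z\sum_{y\text{ good}}\binom fy\binom k{z-y}\Big/\binom mz.
\]

The sum is the probability that a hypergeometric variable $y$ is good. Put $p_0=z/m$ and $q_0=1-p_0$. If $p_0q_0=0$, then $z=pm$ always. Otherwise, $z-pm$ has mean zero and variance at most $(m/f)^2kp_0q_0\le4kp_0q_0$. Also $\E[z-y]=zk/m$, so Markov's inequality gives $p\ge p_0/2$ except with probability $2k/m$. The same holds for $q\ge q_0/2$. When both inequalities hold, $\sigma_k^2\ge kp_0q_0/4$. By Chebyshev's inequality, $y$ is good with probability at least $1-16/t^2-4k/m\ge1-2\eps$.
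\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a maximum fractional clique of $G_m(H)$. Using a concept that realizes it, extend each vertex to a realizable sample on exactly $m$ distinct points. Let $N_z$ be the total weight of the vertices whose extension has $z$ ones. For each $x\in\bits^n$, the vertices whose extension covers $x$ form an independent set, and so have weight at most $1$. Summing over all $x$ with $s$ ones gives \eqref{eq:levels}.

Apply Theorem~\ref{thm:rounding}, and keep only the samples $S$ with $N_{w(S)}>0$. Since $H$ is symmetric, these are realizable. Listing each in any order gives a clique of $G_m(H)$, of expected size at least $(1-\eps)\sum_zN_z=(1-\eps)\,\omega^\star(G_m(H))$.
\end{proof}

\subsection{Packing intervals}

An interval $[A,B]$ is the subcube of the sample that labels $A$ by ones and $[n]\setminus B$ by zeros. Problem~\ref{prob:engel} is thus the case of a single label count.

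\begin{corollary}\label{cor:engel}
Let $0\le l\le u\le n$, and put $h=u-l$, $m=n-h$ and $p=l/m$. As $h/n\to0$, uniformly in $l$,
\[
\nu(n;l,u)=(1-o(1))\min_{l\le s\le u}\frac{\binom ns}{\binom h{s-l}}=(1-o(1))\frac{\binom ml}{\max B_h}.
\]
If also $hpq\to\infty$, then $\nu(n;l,u)=(1+o(1))\sqrt{2\pi hpq}\,\binom ml$.
\end{corollary}

\begin{proof}
The minimum is an upper bound by \eqref{eq:levels}. Choose $s$ so that $s-l$ is a mode of $B_h$. Since $l$ is a mode of $B_m$, we have $B_n(s)\le B_m(l)$, and so
\[
\frac{\binom ns}{\binom h{s-l}}=\frac{B_n(s)}{B_m(l)}\cdot\frac{\binom ml}{\max B_h}\le\frac{\binom ml}{\max B_h}.
\]
For the lower bound, the case $h=0$ is trivial. Otherwise apply Proposition~\ref{prop:local} with $k=m$, where $\lambda$ equals $1/\max B_h$ at $l$ and zero elsewhere. The last statement follows from Lemma~\ref{lem:bin}(ii).
\end{proof}

\section{Discussion}\label{sec:discussion}

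We have shown that, for symmetric classes, fractional cliques can be rounded with vanishing loss when the samples omit only $o(n)$ domain points. This fails for short samples. Let $H$ be the class of sets of size at most one, and let $n=3m$. A clique contains at most one all-zero sample. If it has $N$ other samples, their positive points are distinct, and each such sample has at most $m-1$ negative points. Counting contradictions gives $\binom N2\le N(m-1)$, so $\omega\le2m$. On the other hand, weighting uniformly the samples with one positive label gives
\[
\omega^\star\ge\min_{1\le s\le2m+1}\binom{3m}s\Big/\binom{2m}{s-1}=\Bigl(\frac94-o(1)\Bigr)m.
\]
We do not know whether $\omega/\omega^\star\to1$ when $m/n$ is a fixed constant close to $1$.

On larger domains our construction still gives the order of magnitude. Take $m=a+b\ge K$, $p=a/m$, $\eps=1/2$ and $h=\lfloor m/K\rfloor$ in Proposition~\ref{prop:local}. By Lemma~\ref{lem:bin}(i), we get a clique of size $\Omega\bigl(\binom ma/B_m(a)\bigr)=\Omega\bigl(m^m/(a^ab^b)\bigr)$ whose samples have $a$ ones and $b$ zeros. This matches Tuza's bound up to a constant factor, but the method does not determine the best constant in that range.

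Finally, the gain of our cliques over mistake trees is polynomial in $m$. Separating the clique dimension from the Littlestone dimension by an unbounded factor would require an exponential gain. The question of~\cite{AMSY}, whether these dimensions agree up to a constant factor, is not settled here.

\appendix

\section{Omitted proofs}\label{apx:proofs}

\subsubsection*{Proof of Lemma~\ref{lem:bin}(iii)--(v)}

For (iii), a centered Bernoulli variable $X$ satisfies $\E e^{aX}\le1+a^2e^{|a|}pq$. Taking $a=\pm\theta/(1+\sigma_k)$ gives
\[
\E_{j\sim B_k}\exp\Bigl(\pm\theta\,\frac{j-pk}{1+\sigma_k}\Bigr)\le\exp(\theta^2e^\theta),
\]
and Markov's inequality applies.

For (iv) and (v), there is $\sigma_*=\sigma_*(\eps,t)$ such that both follow from (ii) whenever $\sigma_k\ge\sigma_*$ and $\eta$ is small. This is because the normal density is continuous and bounded below on bounded intervals. Both statements are trivial if $\sigma_k=0$. So assume $0<\sigma_k<\sigma_*$.

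In (iv), the number $\xi=z-pk$ satisfies $|\xi|\le\min(\eps,1/2)$ for small $\eta$. A mode of $B_k$ lies within distance $1$ of $pk$, so it is one of $z-1,z,z+1$. If $z\ge1$, then
\[
\frac{B_k(z)}{B_k(z-1)}=\frac{(k-z+1)p}{zq}\ge\frac{kp}z\ge1-|\xi|.
\]
The comparison with $B_k(z+1)$ is symmetric.

In (v), we may assume $z\ge0$. Since $p\le1/2$, we have $pk\le2\sigma_*^2$, and so $z\le2\sigma_*^2+t\sigma_*$. Also $|y-z|\le\eta\sigma_*+2\eta\sigma_*^2<1$ for small $\eta$, so $y=z$. Finally,
\[
\frac{B_f(z)}{B_k(z)}\ge\prod_{i<z}\frac{f-i}{k-i}\ge\bigl(1-\eta(1+z)\bigr)^z\ge1-\eps
\]
for small $\eta$.\qed

\end{document}
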